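# Randomly colouring graphs of girth five and large degree: the sharp order of the mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Glauber dynamics on the proper $q$-colourings of an $n$-vertex graph with girth at least 5 and maximum degree $\Delta\ge c_1\ln n$. We show that, whenever $q\ge\Delta+c_0$, the chain mixes in $O\big(\frac{q}{q-\Delta}\,n\ln n\big)$ steps. Here $c_0,c_1$ and the implied constant are absolute. For these graphs, bounds near-linear in $n$ were known when $q-\Delta=\Omega(\Delta)$, while the bound available down to $q-\Delta=O(1)$ was $n^2\Delta^{O(1)}$. We also show that our bound is best possible up to a constant factor, for $q\le3\Delta$ and $n$ at least a fixed power of $\Delta$.

## 1 Introduction

Sampling a proper $q$-colouring of a graph $G=(V,E)$ is a standard test of methods for analysing Markov chains. Let $G$ have $n$ vertices and maximum degree $\Delta$. Jerrum [11] showed that single-vertex updates mix rapidly if $q>2\Delta$, and Vigoda [14] lowered this to $11\Delta/6$. Dyer and Frieze [6] proved $O(n\ln n)$ mixing for $q\ge1.764\Delta$, provided $\Delta\ge c_1\ln n$ and the girth is at least $c_2\ln\Delta$. Molloy [13] reduced the ratio to $1.49$, and Hayes [8] obtained $1.764$ at girth 5. Hayes and Vigoda [9] reached $q\ge(1+\delta)\Delta$, for any fixed $\delta>0$, at girth 11. For fixed $\Delta$ and large enough girth, Chen, Liu, Mani and Moitra [5] needed only $\Delta+3$ colours.

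There has been much recent progress. For $q\ge(1+\delta)\Delta$ and $\Delta\ge\Delta_0(\delta)$, Jain, Mizgerd and Vigoda [10] proved $O_\delta(n\ln n)$ mixing of the Metropolis chain at girth 7. In the same range Chen and Liu [4] obtained $O(\delta^{-1}n^2\ln q)$ at girth 5, and Boban et al. [1] obtained $O_\delta(n\ln n)$ for all graphs. Mizgerd [12] proved the bound $n^2\Delta^{O(1)}$ for all graphs and all $q\ge\Delta+2$, and gave graphs which need $\Omega(nq/(q-\Delta))$ steps. (He reports independent work of Shi and Shao on both questions.) Thus polynomial mixing is settled, but for $q-\Delta=o(\Delta)$ these upper and lower bounds differ by a factor of at least $n$. We close this gap on a class of graphs containing that of [6].

Let $\mathcal G(c_1)$ be the class of graphs with girth at least 5 and $\Delta\ge c_1\ln n$. Let $\mathcal Q$ be the set of proper colourings of $G$ from $[q]=\{1,\dots,q\}$, and $\pi$ the uniform distribution on $\mathcal Q$. A step of the (heat bath) *Glauber dynamics* visits a uniformly random vertex, and gives it a colour chosen uniformly from those absent from its neighbours. We prove

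**Theorem 1.1** *There are absolute constants $c_0,c_1,\lambda$ with the following property. If $G\in\mathcal G(c_1)$, $q\ge\Delta+c_0$ and $0<\eta\le e^{-1}$, then from any initial colouring the Glauber dynamics is within variation distance $\eta$ of $\pi$ after at most*
$$\lambda\,\frac{q}{q-\Delta}\,n\ln(n/\eta)$$
*steps.*

This contains the main theorem of [6]. It improves on [1] and [12] only within $\mathcal G(c_1)$, and our constant $c_0$ is large, so the case $q=\Delta+2$ is not covered.

The proof differentiates a convex potential along the dynamics, in the manner of the entropy calculations of Caputo, Dai Pra and Posta [2]. We group the terms into stars and pay for errors with pairs of vertices at distance two. This is the scheme of Chen and Liu [4], who applied it to a quadratic form in equilibrium to bound the spectral gap. The new step is to find a nonlinear potential for which the scheme works far from equilibrium, with relative error $O(1/q)$. The potential is initially $O(n)$, which is why no factor of $n$ is lost. We also use the arithmetic–geometric mean estimate of [6], its combination with $xe^{-x}\le1/e$ as in [5], and the Stein–Chen method [3].

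**Lower bounds:** The dependence on $n$, $q$ and $\Delta$ in Theorem 1.1 cannot be improved, even by assuming larger girth.

**Theorem 1.2** *Suppose $\Delta\ge3$, $\Delta+2\le q\le3\Delta$, $g\ge5$ and $n\ge\Delta^{5g+100}$. There is a bipartite graph, not necessarily connected, with $n$ vertices, maximum degree $\Delta$ and girth at least $g$, on which the following holds. From some initial colouring, the Glauber dynamics stays at variation distance at least $7/8$ from $\pi$ for $\frac{q}{200(q-\Delta)}\,n\ln n$ steps.*

This adds a factor $\ln n$ and a girth condition to the lower bound of [12], at the cost of a larger $n$.

## 2 Basic Model

If $q>3\Delta$, Jerrum's coupling (see [6, section 5]) gives variation distance at most $ne^{-t/2n}$ after $t$ steps. So we assume $q\le3\Delta$, and write $\varepsilon=(q-\Delta)/q$.

We use $C,c$ for positive absolute constants, which may change from line to line. A truncation level $R$ will be fixed in section 6. Constants that may depend on it are written $C_R$, and **$C,c$ never depend on $R$**. We choose $c_0$ after $R$, and $c_1$ last. Since $\Delta\ge c_0/2$, we may assume that $\Delta$, $q$ and $n$ are large in terms of $R$. A quantity is *negligible* if it is at most $e^{-c\Delta}$. If $c_1$ is large, it stays negligible when multiplied by a bounded power of $n$.

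Until the end of section 6 we work with the continuous time chain $X_t$, in which each vertex is visited at rate 1. Let $\mathcal N(v)$ be the set of neighbours of $v$, and $d_v=|\mathcal N(v)|$. For $\sigma\in\mathcal Q$ let $A_v=[q]\setminus\sigma(\mathcal N(v))$ and $k_v=|A_v|$. For $j\in A_v$, let $\sigma^{v,j}$ be $\sigma$ with $v$ recoloured $j$. Put
$$P_vF(\sigma)=\frac1{k_v}\sum_{j\in A_v}F(\sigma^{v,j}).$$
Each $P_v$ is a symmetric projection, and $P_u,P_v$ commute unless $u,v$ are adjacent. The law $f=f_t$ of $X_t$ is positive for $t>0$, and satisfies $df/dt=\sum_u(P_uf-f)$. Except in sections 3 and 7, $\mathbf E$ denotes expectation over $\sigma$ with law $f$.

Let $\gamma\in(0,1/2]$ be an absolute constant, to be fixed in section 3. We call $\sigma$ *good* if

(G1) $k_v\ge2\gamma q$ for every $v$;

(G2) whenever $d_v\ge q/2$ and $j\ne\sigma(v)$, at least $\gamma q$ vertices $u\in\mathcal N(v)$ have $j\in A_u$.

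Put $r_0=\gamma/e$, $R_0=4/\gamma$ and $R_1=4R_0/\gamma^2$, and suppose $R>R_1$. Define $\phi$ on $[0,\infty)$ by $\phi(1)=\phi'(1)=0$ and $\phi''(r)=2/\max\{r,r_0\}^3$. Let
$$\kappa(r)=r\phi'(r)-\phi(r),\qquad \beta(r,s)=\phi(r)-\phi(s)-(r-s)\phi'(s)\ge0,\qquad \hat r=\min\{r,R\}.$$
For $r\ge r_0$ we have $\phi(r)=(r-1)^2/r$ and $\kappa(r)=2-2/r$.

**Lemma 2.1** *For all $r,s>0$,*

*(a) $(r-1)\phi'(r)\ge\phi(r)+\kappa(r)^2/4$;*

*(b) $(r-1)^2/\max\{r,r_0\}\le\phi(r)\le C(1+r)$, and hence $(r-R_0)_+\le\phi(r)$ and $(1+r)(\hat r-1)^2\le C_R\phi(r)$;*

*(c) $|\kappa(r)|\le C$ and $(\kappa(r)-\kappa(s))^2\le C\beta(r,s)$, and in particular $\kappa(r)^2\le C\phi(r)$;*

*(d) $(\hat r-\hat s)^2\le R^3\beta(r,s)$.*

**Proof:** The difference of the two sides in (a) is $\kappa-\phi'-\kappa^2/4$, which vanishes for $r\ge r_0$. Its derivative is $(r-1-r\kappa/2)\phi''$. Since $\kappa'=r\phi''\le2/r^2$, we have $\kappa\ge2-2/r$ for $r\le r_0$. So the derivative is nonpositive there, and (a) follows.

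For (b), note that $\phi(r)/(r-1)^2=\int_0^1(1-y)\phi''(1+y(r-1))\,dy$ is bounded and nonincreasing, and equals $1/r$ for $r\ge r_0$.

For (c), $\kappa'(r)\le C\min\{1,r^{-2}\}$ shows that $\kappa$ is bounded and that $|\kappa(r)-\kappa(y)|\le C|r-y|/y$. Therefore
$$\beta(r,s)=\int_s^r\frac{r-y}{y}\,d\kappa(y)\ge c\int_s^r(\kappa(r)-\kappa(y))\,d\kappa(y)=\frac c2(\kappa(r)-\kappa(s))^2.$$
Finally, (d) holds because $\phi''\ge2/R^3$ on $[0,R]$. □

Let $r_v=f/P_vf$. Thus $r_v(\sigma^{v,j})/k_v$ is the probability that $v$ has colour $j$, given all the other colours. For a function $F$ on $(0,\infty)$, write
$$\langle F\rangle_v=\sum_\sigma P_vf(\sigma)F(r_v(\sigma))=\mathbf E\Big[\frac1{k_v}\sum_{j\in A_v}F(r_v(\sigma^{v,j}))\Big].$$
Our potential will be built from
$$\Phi_v=\langle\phi\rangle_v,\qquad M_v(\rho)=\sum_\sigma\big(f(\sigma)-\rho P_vf(\sigma)\big)_+,\qquad \Psi_v=\int_{R_1}^RM_v(\rho)\,\frac{d\rho}{\rho}.$$
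Note that
$$M_v(R)\le M_v(R_0)\le\Phi_v,\qquad \Psi_v\ge\ln(R/R_1)\,M_v(R).\tag{1}$$
Write $\kappa_v=\kappa(r_v)$, and for $u\ne v$ put
$$B_{uv}=\sum_\sigma\frac{P_vf(\sigma)}{k_u}\sum_{j\in A_u}\beta\big(r_v(\sigma),r_v(\sigma^{u,j})\big),\qquad I_{uv}=\sum_\sigma\kappa_v\,(P_uP_vf-P_vP_uf).$$

**Lemma 2.2** $\displaystyle\frac{d\Phi_v}{dt}\le-\Phi_v-\frac14\langle\kappa^2\rangle_v-\sum_{u\ne v}B_{uv}+\sum_{u\in\mathcal N(v)}I_{uv}.$

**Proof:** The partial derivatives of $a\phi(x/a)$ in $x$ and $a$ are $\phi'(x/a)$ and $-\kappa(x/a)$. So vertex $u$ contributes
$$\sum_\sigma\big[\phi'(r_v)(P_uf-f)-\kappa_v(P_vP_uf-P_vf)\big]$$
to the derivative. For $u=v$ this is $-\langle(r-1)\phi'\rangle_v$, and we apply Lemma 2.1(a).

For $u\ne v$, the identity $\beta(r,s)=\phi(r)-r\phi'(s)+\kappa(s)$ and the symmetry of $P_u$ give
$$B_{uv}=\Phi_v-\sum_\sigma\big[\phi'(r_v)P_uf-\kappa_vP_uP_vf\big].$$
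Also $\Phi_v=\sum_\sigma[\phi'(r_v)f-\kappa_vP_vf]$. Hence the contribution is $I_{uv}-B_{uv}$, and $I_{uv}=0$ unless $u\in\mathcal N(v)$. □

## 3 Lower bounding $k_v$

We show that $X_t$ is good after a short burn-in. The chain may start with every $k_v$ bounded by a constant, so we raise the lower bound on $k_v$ in stages.

Let $\delta=10^{-4}$, and take $c_0\ge1/\delta$. A colouring is *$K$-loose* if every vertex has at most $\delta q$ neighbours $w$ with $k_w<K$. Given $1\le K\le q$, put
$$\tau=\frac\delta2\sqrt{K/q},\qquad K'=\tau q/8.$$
Then $\tau\le\delta/2$ and $\tau q\ge\delta\sqrt q/2$. Fix a window $[t-\tau,t]$, and call a vertex *heavy* if more than $2\tau q$ of its neighbours are visited in it. Let $\mathcal H$ be the event that the colouring is $K$-loose throughout the window and that no vertex has more than $\delta q$ heavy neighbours.

**Lemma 3.1** *If $S$ is a set of $\ell$ neighbours of a vertex $x$, where $1\le\ell\le\tau q$, then*
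$$\Pr\big(\mathcal H\text{ holds and }k_v(X_t)<K'\text{ for all }v\in S\big)\le e^{-c\tau q\ell}.$$

**Proof:** Let $L_v=\mathcal N(v)\setminus\{x\}$ and $L=\bigcup_{v\in S}L_v$. By the girth assumption the sets $L_v$ are disjoint, and each $w\in L$ has at most $\ell$ neighbours in $L$. Condition on $\sigma=X_{t-\tau}$ and on the times of the visits to $V\setminus L$. All visits mentioned below are those in the window.

Call $w\in L$ *light* if at most $2\tau q$ of its neighbours outside $L$ are visited. We may assume that all but $\delta q$ vertices of each $L_v$ are light, since otherwise $\mathcal H$ fails. Let $D_w$ be the set of colours not used by $\sigma$ on the unvisited neighbours of $w$ outside $L$. Throughout the window $A_w\subseteq D_w$, and if $w$ is light then $|D_w|\le k_w+3\tau q$. So a light $w$ with $k_w\ge K$, when visited, chooses colour $j$ with probability at most
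$$\Big(1+\frac{3\tau q}K\Big)\frac{\mathbf 1[j\in D_w]}{|D_w|}.\tag{2}$$

Suppose $k_v(\sigma)<4\tau q$. Let $U_v$ consist of those $u\in L_v$ whose colour $\sigma(u)$ appears only once in $\mathcal N(v)$ and satisfies
$$\sum_{w\in L_v}\frac{\mathbf 1[\sigma(u)\in D_w]}{|D_w|}\le8.$$
At least $q-2k_v(\sigma)$ colours appear exactly once in $\mathcal N(v)$, and at most $q/8$ colours violate the inequality. So $|U_v|\ge q/2$. If $k_v(\sigma)\ge4\tau q$, put $U_v=\emptyset$.

Say that a visit to $w\in L_v$ is *wasted* if at least one of the following holds:

(a) $w\in U_v$ and $w$ chooses $\sigma(w)$;

(b) $w\in U_v$ and $\sigma(w)$ was chosen at an earlier visit to $L_v$;

(c) $w$ chooses $\sigma(u)$ for some previously visited $u\in U_v$.

We count wasted visits to $L_v$ only while the colouring has remained $K$-loose and $L_v$ has had at most $2\tau q$ visits. By (2), they are counted at rate at most
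$$\frac q{q-\Delta}+2\tau q+2\delta q+16\tau q\Big(1+\frac{3\tau q}K\Big)\le13\delta q.$$

If $u\in U_v$ is visited and $\sigma(u)$ appears on $L_v$ at time $t$, then $\sigma(u)$ is the colour involved in an instance of (a), (b) or (c). Each wasted visit involves at most two colours, and $x$ blocks at most one more. Now $\tau q/4-2\tau q/20-1\ge K'$ and $4\tau q-2\tau q-1\ge K'$. Therefore, on $\mathcal H$, the inequality $k_v(X_t)<K'$ implies one of the following:

(i) $L_v$ has more than $2\tau q$ visits;

(ii) $U_v\ne\emptyset$ and fewer than $\tau q/4$ of its vertices are visited;

(iii) at least $\tau q/20$ wasted visits to $L_v$ are counted.

If this happens for all $v\in S$, then one alternative holds for at least $\ell/3$ vertices. By Chernoff bounds, (i) and (ii) each have probability at most $e^{-c\tau q}$, independently for different $v$. These two cases therefore have probability at most $2^{\ell+1}e^{-c\tau q\ell/3}$. In the third case at least $\tau q\ell/60$ wasted visits are counted in all. This total is dominated by a Poisson variable of mean $13\delta\tau q\ell$, and the Lemma follows. □

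**Lemma 3.2** *There is an absolute constant $\gamma>0$ such that, for every $X_0$ and every $t\ge t_0=3\ln q$, the probability that $X_t$ is not good is negligible.*

**Proof:** For any $v$, the sets $\mathcal N(w)\setminus\{v\}$, $w\in\mathcal N(v)$, are disjoint. So the probability that some vertex has more than $\delta q$ heavy neighbours is at most $n2^\Delta e^{-c\tau q\cdot\delta q}$, which is negligible.

Apply Lemma 3.1 with $\ell=\lfloor\tau q\rfloor$, and Markov's inequality to the number of sets $S$ for which its event occurs. The probability that $\mathcal H$ holds and $X_t$ is not $K'$-loose is at most
$$n\binom\Delta\ell\binom{\lceil\delta q\rceil}{\ell}^{-1}e^{-c\tau q\ell}\le n(2/\delta)^\ell e^{-c\tau q\ell}.$$
This is negligible, since $\tau q\ell\ge cq$. Thus, for each $s\ge1$,
$$\Pr(X\text{ is }K\text{-loose on }[s-1,s],\ X_s\text{ is not }K'\text{-loose})\le e^{-c\Delta}.\tag{3}$$

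Every colouring is 1-loose. Let $K_0=1$ and $K_{i+1}=K_i'=\sqrt{K_iK_*}$, where $K_*=\delta^2q/256$. For $h=\lceil\ln q\rceil$ we have $K_h\ge K_*/2=\gamma_1q$, say. Lemma 3.1 with $K=K_h$ and $\ell=1$ now gives
$$\Pr\big(X\text{ is }K_h\text{-loose on }[s-1,s],\ \min_vk_v(X_s)<\gamma_1q\big)\le e^{-c\Delta}.\tag{4}$$
(An isolated vertex has $k_v=q$.)

Cover $[t-t_0,t]$ by a grid starting at $t-t_0$, with mesh $1/\lceil e^{c\Delta/2}\rceil$, where $c$ is valid in both (3) and (4). Except with negligible probability, no cell contains two visits, and none of the events in (3), with $K=K_0,\dots,K_h$, or in (4) occurs at a grid point. Every state in a cell is then seen at one of its ends. By induction $X$ is $K_i$-loose from time $t-t_0+i$, for $i\le h$. Hence $\min_vk_v\ge\gamma_1q$ throughout $[t-\ln q,t]$. Call this last event $\mathcal K$.

For (G2), fix a colour $j$ and a vertex $v$ with $d_v\ge q/2$. Attach an independent uniform $\xi\in[0,1]$ to each visit, and let the visited vertex $w$ choose $j$ exactly when $j\in A_w$ and $\xi\le1/k_w$. Call $w$ *safe* if it is visited in $[t-\ln q,t]$ and its last such visit has $\xi>1/(\gamma_1q)$. Vertices are safe independently, each with probability at least $1-2/(\gamma_1q)$. On $\mathcal K$, no safe vertex has colour $j$ at time $t$.

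For $u\in\mathcal N(v)$, the events that all of $\mathcal N(u)\setminus\{v\}$ is safe are independent, and each has probability at least $p=e^{-3/\gamma_1}$. Except with negligible probability, at least $pq/4$ of them occur. On $\mathcal K$, each such $u$ has $j\in A_u$ unless $X_t(v)=j$. Take the union over $v$ and $j$, and put $\gamma=\min\{\gamma_1/2,p/4\}$. □

From now on $t\ge t_0$.

## 4 Edges

For $U\subseteq V$, a *$U$-block* is a maximal set of colourings which agree outside $U$. It is *good* if it contains a good colouring. The quantities estimated in this section and the next are sums over blocks, and are homogeneous of degree one in $f$. Any block contributes at most $C_Rq^2$ times its probability in absolute value, so by Lemma 3.2 the blocks which are not good contribute negligibly. It therefore suffices to prove each estimate, without its negligible term, on a single good block on which $f$ is normalised to have total mass 1.

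For $j\in A_u$ put
$$p_u(j)=\frac{\hat r_u(\sigma^{u,j})}{k_u},\qquad z_u(j)=p_u(j)-\frac1{k_u},$$
and let both be zero for $j\notin A_u$. Thus $p_u$ is the conditional law of the colour of $u$, truncated at $R/k_u$. We will show that $I_{uv}$ is essentially $-S_{uv}$, where
$$S_{uv}=\mathbf E\Big[\frac1{k_v}\sum_{j\in A_v}\big(\kappa_v(\sigma^{v,j})-P_v\kappa_v(\sigma)\big)z_u(j)\Big].$$

Fix an edge $uv$ and a good $\{u,v\}$-block. Its colourings are the pairs $(i,j)\in A\times A'$ with $i\ne j$, where $i$ is the colour of $v$, $j$ is the colour of $u$, and $A,A'$ are fixed lists. Sums over $ij$ are over these pairs. Let $k_j=|A\setminus\{j\}|$ and $l_i=|A'\setminus\{i\}|$. By (G1), these lie in $[\gamma q,q]$.

Let $x_i,y_j$ be the marginals of $f$, so that $P_uf=x_i/l_i$ and $P_vf=y_j/k_j$. Let $m\le C/q^2$ be the reciprocal of the number of pairs, and put
$$a_i=x_i/l_i-m\quad(i\in A),\qquad b_j=y_j/k_j-m\quad(j\in A').$$
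Extend $x,y,a,b$ by zero to $[q]$. Then $\|a\|_1,\|b\|_1\le C/q$. Let $\bar a$ be the average of $a$ over $A'$, and $\bar b$ the average of $b$ over $A$. From $\sum_jk_jb_j=0$ we get $\sum_jb_j=\bar b$, and similarly $\sum_ia_i=\bar a$. Consequently
$$P_uP_vf=m-\frac{b_i-\bar b}{l_i},\qquad P_vP_uf=m-\frac{a_j-\bar a}{k_j}.\tag{5}$$

**Lemma 4.1** *For adjacent $u,v$,*
$$I_{uv}+S_{uv}\le B_{uv}+\frac{C_R}{q^2}(\Phi_u+\Phi_v)+\frac Cq\big(M_u(R)+M_v(R)\big)+e^{-c\Delta}.$$

**Proof:** Work in the block, and write $F=\Phi_u+\Phi_v$ and $M=M_u(R)+M_v(R)\le F$. We have $|I_{uv}|+|S_{uv}|\le C/q$, by (5), $|\kappa|\le C$ and $\sum_j|z_u(j)|\le2$. Also
$$\sum_j\Big(y_j-\frac R{\gamma q}\Big)_+\le M_u(R).\tag{6}$$
If some $y_j>1/2$, then $M\ge1/4$ and we are done. So assume that every $y_j\le1/2$.

We first show that $\kappa_v$ depends little on the colour of $u$. Write $\kappa_{ij}$ for its values. Let $K_i$ be the average of $\kappa_{ij}$ over $j\in A'\setminus\{i\}$, and $L_j$ its average over $i\in A\setminus\{j\}$. Let $\bar K,\bar L$ be the averages of $K,L$ over $A,A'$ respectively. Put $\delta_{ij}=\kappa_{ij}-K_i$ and $h_i=K_i-\bar K$, with $h=0$ outside $A$.

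The mean of $(\kappa_{ij}-\kappa_{ij'})^2$ over $j'$ is $\delta_{ij}^2$ plus the mean of $\delta_{ij'}^2$. So Lemma 2.1(c) and $\sum_{j\ne i}y_j\ge1/2$ give
$$J:=\frac1q\sum_{ij}\Big(y_j+\frac1q\Big)\delta_{ij}^2\le CB_{uv}.$$
Put $D=(J+F/q^2)^{1/2}$. Since $\kappa^2\le C\phi$,
$$\sum_ih_i^2\le\sum_iK_i^2\le4\sum_{ij}y_j(\kappa_{ij}^2+\delta_{ij}^2)\le Cq(F+J)\le Cq^3D^2.\tag{7}$$
Using (6), (7) and $|h|\le C$, and then the identity $L_j-\bar K=(\sum_{i\ne j}\delta_{ij}-h_j)/k_j$, we obtain
$$\sum_jy_jh_j^2\le C_Rq^2D^2,\qquad \sum_{j\in A'}\Big(y_j+\frac1q\Big)(L_j-\bar K)^2\le C_RD^2.\tag{8}$$

Next we estimate $a$ and $b$. Let $z_{ij}$ be the value of $z_u(j)$ when $v$ has colour $i$. By Lemma 2.1(b),
$$\sum_{ij}x_iz_{ij}^2\le C_RF/q,\qquad\sum_{ij}f_{ij}z_{ij}^2\le C_RF/q^2.\tag{9}$$
Call a vector *tame* if it is a sum $w'+w''$ with $\|w'\|_2^2\le C_RF/q$ and $\|w''\|_1\le CM$. Let $\xi_j=\sum_i(f-P_uf)_{ij}$ and $\xi_i'=\sum_j(f-P_vf)_{ij}$. Then
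$$\xi_j=\sum_ix_iz_{ij}+\sum_i\big(f_{ij}-Rx_i/l_i\big)_+,\tag{10}$$
so $\xi$ is tame by (9). By symmetry, so is $\xi'$. On the other hand, (5) gives
$$\xi_j=k_jb_j+(a_j-\bar a),\qquad\xi'_i=l_ia_i+(b_i-\bar b).\tag{11}$$
Thus the linear map taking $((k_jb_j),(l_ia_i))$ to $(\xi,\xi')$ is within $C/q$ of the identity, as an operator on both $\ell^1$ and $\ell^2$. Its inverse is bounded on both spaces. Hence $qa$ is tame, and so is $(q(a_j-\bar a))_{j\in A'}$.

Write $X\approx Y$ if $|X-Y|\le C_RD\sqrt F/q+CM/q$, and let
$$S^*=\frac1{|A|-1}\sum_{s\in A}h_s\sum_ix_iz_{is}.$$
By (5),
$$I_{uv}=-\sum_{s\in A\cap A'}b_sh_s+\sum_{j\in A'}a_j(L_j-\bar L).$$
The second sum is $\approx0$, because $qa$ is tame, $|L|\le C$, and $\sum_j(L_j-\bar L)^2\le C_RqD^2$ by (8). In the first sum $k_s=|A|-1$, and we substitute for $b_s$ from (11) and (10). The terms $a_s-\bar a$ contribute $\approx0$, by tameness and (7). The second sum in (10) contributes at most $CM/q$. Hence $I_{uv}\approx-S^*$.

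Finally,
$$S_{uv}=\sum_{ij}\frac{f_{ij}}{k_j}\sum_{s\in A\setminus\{j\}}\big(h_s+\delta_{sj}-(L_j-\bar K)\big)z_{is}.$$
We turn this into $S^*$ in three steps, bounding each change by Cauchy–Schwarz and (7)–(9).

(a) Deleting $\delta_{sj}-(L_j-\bar K)$ costs at most $C_Rq^{-1}(qD^2)^{1/2}(F/q)^{1/2}$.

(b) Inserting the term $s=j$ costs at most $C_Rq^{-1}(q^2D^2)^{1/2}(F/q^2)^{1/2}$.

(c) Replacing $k_j$ by $|A|-1$ costs at most $C_Rq^{-2}(q^3D^2)^{1/2}(F/q)^{1/2}$.

Thus $S_{uv}\approx S^*$. Since $J\le CB_{uv}$, the arithmetic–geometric mean inequality bounds $C_RD\sqrt F/q$ by $B_{uv}+C_RF/q^2$, with a larger $C_R$. This completes the proof. □

The terms $M_v(R)$ are the price of truncation. They will be paid for by $\Psi_v$.

**Lemma 4.2** $\displaystyle\frac{d\Psi_v}{dt}\le-\Psi_v+CM_v(R_0)+e^{-c\Delta}.$

**Proof:** As a function of positive $f$, $\Psi_v$ is convex and continuously differentiable. So its time derivative is at most $\sum_u(\Psi_v(P_uf)-\Psi_v(f))$. The term $u=v$ equals $-\Psi_v$. For $u\ne v$, Jensen's inequality gives
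$$\sum_\sigma(P_uf-\rho P_uP_vf)_+\le M_v(\rho).\tag{12}$$
Hence the terms with $u\notin\mathcal N(v)\cup\{v\}$ are nonpositive. It remains to bound the term for a neighbour $u$ by $CM_v(R_0)/q$ in each good $\{u,v\}$-block.

Let $H_{ij}=(P_uP_vf-P_vP_uf)_+$ and $\rho_{ij}=P_uf/P_vP_uf$. By (12),
$$\Psi_v(P_uf)-\Psi_v(f)\le\int_{R_1}^R\sum_{ij}H_{ij}\mathbf 1[\rho_{ij}>\rho]\,d\rho\le\sum_{ij}H_{ij}\rho_{ij}\mathbf 1[\rho_{ij}>R_1].$$
From (5) and $b_i\ge-m$ we have $\sum_jH_{ij}\le C/q^2$ for each $i$. Also $P_vP_uf\ge(1-x_j)/q^2$, so
$$\rho_{ij}\le\frac{qx_i}{\gamma(1-x_j)}.$$
As in (6), $\sum_i(x_i-R_0/(\gamma q))_+\le M_v(R_0)$.

If $x_j\le1/2$, then $\rho_{ij}>R_1$ forces $x_i>2R_0/(\gamma q)$. The sum of all such $x_i$ is at most $2M_v(R_0)$, so these colours $j$ contribute at most $CM_v(R_0)/q$ together. At most one colour $j$ has $x_j>1/2$. For it $\sum_{i\ne j}\rho_{ij}\le q/\gamma$, so it contributes at most $C/q$. If it exists then $M_v(R_0)\ge1/4$, and the Lemma follows. □

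## 5 Neighbourhoods

Fix $v$, and put
$$x_j=\sum_{u\in\mathcal N(v)}p_u(j),\qquad m_j=\sum_{u\in\mathcal N(v)}\frac{\mathbf 1[j\in A_u]}{k_u},\qquad Z_j=x_j-m_j=\sum_{u\in\mathcal N(v)}z_u(j).$$
Since the variance of $\kappa_v$ over $A_v$ is at most its mean square,
$$-\sum_{u\in\mathcal N(v)}S_{uv}\le\frac14\langle\kappa^2\rangle_v+\mathbf E\Big[\frac1{k_v}\sum_{j\in A_v}Z_j^2\Big].\tag{13}$$
We must bound the last term with the correct leading constant. To do so we show that, in the averages we need, colour $j$ behaves as if it were available at $v$ with probability $e^{-x_j}$.

Fix a good $\mathcal N(v)$-block. Below, $u$ and $w$ range over $\mathcal N(v)$. As $G$ has no triangles, the sets $A_u$ are constant on the block, which is their product. In particular $m_j$ is constant, $m_j\le1/\gamma$, $p_u(j)\le C_R/q$ and $x_j\le C_R$. For $j\in A_w$ write $\nabla_{wj}W=W(\sigma^{w,j})-W(\sigma)$, and let this be zero for other $j$. Let $p^*_w(j)\ge p_w(j)$ be the untruncated conditional probability that $w$ has colour $j$.

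**Lemma 5.1** *For a colour $j$ and a function $W\ge0$ on the block, let*
$$\mathcal E_j(W)=\frac1q\,\mathbf E\Big[W+\sum_w\big(|\nabla_{wj}W|+W|\nabla_{wj}x_j|\big)\Big].$$
*Then*
$$-C_R\mathcal E_j(W)-\|W\|_\infty\sum_w\mathbf E[p_w^*(j)-p_w(j)]\ \le\ \mathbf E\big[W(\mathbf 1[j\in A_v]-e^{-x_j})\big]\ \le\ C_R\mathcal E_j(W).$$

**Proof:** Let $g_N(x)=\int_0^1s^Ne^{-xs}ds$. For $x\ge0$ we have $0\le g_N\le1/(N+1)$ and $|g_N'|\le1$. Integration by parts gives
$$\mathbf 1[N=0]-e^{-x}=xg_N(x)-Ng_{N-1}(x),$$
where the last term is zero if $N=0$.

Let $N$ be the number of neighbours of $v$ coloured $j$, and $N_w$ the number of these other than $w$. Then $Ng_{N-1}=\sum_w\mathbf 1[\sigma(w)=j]g_{N_w}$. Conditioning the $w$th term on the colours off $w$, we see that the middle expression in the Lemma equals
$$\sum_w\mathbf E\Big[p_w(j)Wg_N(x_j)-p_w^*(j)\,W(\sigma^{w,j})\,g_{N_w}\big(x_j(\sigma^{w,j})\big)\Big].$$
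Replacing $p^*$ by $p$ increases this, by at most $\|W\|_\infty\sum_w\mathbf E[p^*_w(j)-p_w(j)]$. Next replace $g_N$ by $g_{N_w}$. For each $\sigma$ this alters $N$ terms, each by at most $C_RW/(qN)$. The $w$th term that remains is at most $(C_R/q)(|\nabla_{wj}W|+W|\nabla_{wj}x_j|)$ in absolute value. □

**Lemma 5.2** *Let $\rho_u=k_up_u(j)$. At every colouring in the block,*
$$e^{d_v/q-x_j}Z_j^2\le\sum_{u:\,j\in A_u}\frac{\phi(\rho_u)-c(\rho_u-R_0)_+}{k_u}.$$

**Proof:** Drop the subscript $j$, and assume $m>0$, since otherwise both sides vanish. Let $T=\sum\phi(\rho_u)/k_u$ and $\rho=x/m$. Then
$$T=m\phi(\rho)+\sum\beta(\rho_u,\rho)/k_u\ge m\phi(\rho).\tag{14}$$
Since $mr_0\le1/e$, Lemma 2.1(b) gives $Z^2\le\max\{x,1/e\}\,m\phi(\rho)$. The factor $e^{d_v/q-x}\max\{x,1/e\}$ is always at most 1. It is at most $3/4$ if $d_v<q/2$ or $x\ge2$, and in these cases the Lemma follows from $(r-R_0)_+\le\phi(r)$.

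Otherwise $m\ge\gamma$, by (G2) and the fact that $m>0$ implies $j\ne\sigma(v)$. So $\rho\le R_0/2$, and
$$\beta(\rho_u,\rho)\ge\big(\phi'(R_0)-\phi'(R_0/2)\big)(\rho_u-R_0)_+.$$
The Lemma now follows from the identity in (14). □

**Lemma 5.3** *Let $J=\sum_{u\ne w}B_{wu}$, where $u,w$ range over $\mathcal N(v)$. Then*
$$\mathbf E\Big[\frac1{k_v}\sum_{j\in A_v}Z_j^2\Big]\le J+\frac1q\sum_{u\in\mathcal N(v)}\Big[\Big(1+\frac{C_R}q\Big)\Phi_u-cM_u(R_0)+CM_u(R)\Big]+e^{-c\Delta}.$$

**Proof:** By Lemma 3.2 we may replace $1/k_v$ by $1/k$, where $k=\max\{k_v,\gamma q\}$, at negligible cost. Now work in a good block. Note that $|\nabla_{wj}k|\le1$. Let $F=\sum_u\Phi_u$.

By Lemma 2.1(d), $\mathbf E\sum_{i,j}(\nabla_{wj}p_u(i))^2\le C_RB_{wu}$ for $w\ne u$, while $\nabla_{wj}p_w(i)=0$. By Lemma 2.1(b), $\mathbf E\sum_jz_u(j)^2\le C_R\Phi_u/q$. So Cauchy–Schwarz gives
$$\mathbf E\sum_jZ_j^2\le C_RF,\qquad\mathbf E\sum_{w,i,j}(\nabla_{wj}x_i)^2\le C_RqJ.\tag{15}$$
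Put $D=F/q^2+\sqrt{FJ}/q+J/q$. We apply Lemma 5.1 twice.

First take $W_j=Z_j^2/k$. Since $|Z_j|\le C_R$,
$$|\nabla_{wj}W_j|+W_j|\nabla_{wj}x_j|\le\frac{C_R}q\Big(|Z_j||\nabla_{wj}x_j|+(\nabla_{wj}x_j)^2+\frac{Z_j^2}q\Big).$$
By (15) and Cauchy–Schwarz, $\sum_j\mathcal E_j(W_j)\le C_RD$. So, with $Y=\sum_je^{-x_j}Z_j^2$, the upper bound in Lemma 5.1 gives
$$\mathbf E\Big[\frac1k\sum_{j\in A_v}Z_j^2\Big]\le\mathbf E[Y/k]+C_RD.\tag{16}$$

Next take $W=Y/k$. For $x\ge0$ and $0\le m\le1/\gamma$, the function $e^{-x}(x-m)^2$ is at most $C$, and its derivative is at most $C|x-m|$ in absolute value. Hence $W\le C$, $\mathbf EW^2\le C\,\mathbf EW\le C_RF/q$, and
$$|\nabla_{wj}W|\le\frac Cq\Big(W+\sum_i\big(|Z_i||\nabla_{wj}x_i|+(\nabla_{wj}x_i)^2\big)\Big).$$
Using (15) and Cauchy–Schwarz again,
$$\sum_j\mathcal E_j(W)\le C_R\Big(\frac Fq+\sqrt{\frac{FJ}q}+\frac Jq+\sqrt{FJ}\Big)\le C_RqD.$$
Sum the lower bound in Lemma 5.1 over $j$. Since $Wk_v\le Y$ and $\sum_j\mathbf E[p_w^*(j)-p_w(j)]=M_w(R)$, we get
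$$\mathbf E\Big[W\sum_je^{-x_j}\Big]\le\mathbf EY+C_RqD+C\sum_wM_w(R).$$
Now $\sum_jx_j\le d_v$, so $\sum_je^{-x_j}\ge qe^{-d_v/q}$ by the arithmetic–geometric mean inequality. Therefore
$$\mathbf E[Y/k]\le\frac{e^{d_v/q}}q\,\mathbf EY+C_RD+\frac Cq\sum_wM_w(R).\tag{17}$$

Summing Lemma 5.2 over $j$, and using $\phi(\hat r)\le\phi(r)$,
$$e^{d_v/q}\,\mathbf EY\le\sum_u\big[\Phi_u-c\big(M_u(R_0)-M_u(R)\big)\big].$$
Combine this with (16) and (17). Since $q$ is large, the total error $C_RD$ is at most $J+C_RF/q^2$, with a larger $C_R$. □

## 6 Convergence of the dynamics

Let $\Phi$, $\Psi$ and $M(\rho)$ be the sums of $\Phi_v$, $\Psi_v$ and $M_v(\rho)$ over $V$.

**Lemma 6.1** *For a suitable absolute constant $R$, and all $t\ge t_0$,*
$$\Phi\le Cne^{-\varepsilon(t-t_0)/4}+e^{-c\Delta}.$$

**Proof:** Sum Lemma 2.2 over $v$, and apply Lemma 4.1, then (13), then Lemma 5.3. The terms $\langle\kappa^2\rangle_v$ cancel. For adjacent $u,v$, the term $B_{uv}$ is used once, in Lemma 4.1. Two neighbours $w,u$ of a vertex are not adjacent and have no other common neighbour, so $B_{wu}$ is also used only once, in Lemma 5.3. Thus
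$$\frac{d\Phi}{dt}\le-\sum_u\Big[\Big(1-\frac{d_u}q\Big)\Phi_u+\frac{c\,d_u}qM_u(R_0)\Big]+\frac{C_R}q\Phi+CM(R)+e^{-c\Delta}.$$
We may take $c\le1/2$. By (1), the bracket is then at least $\varepsilon\Phi_u/2+cM_u(R_0)$.

Add $\theta$ times the sum of Lemma 4.2 over $v$, where the absolute constant $\theta>0$ is small enough that the total coefficient of $M(R_0)$ is nonpositive. This gives
$$\frac d{dt}(\Phi+\theta\Psi)\le-\Big(\frac\varepsilon2-\frac{C_R}q\Big)\Phi-\theta\Psi+CM(R)+e^{-c\Delta}.$$
Neither $\theta$ nor $C$ depends on $R$. So by (1) we can fix $R$ with $CM(R)\le\theta\Psi/2$. Then take $c_0\ge4C_R$, so that $C_R/q\le\varepsilon/4$. We conclude that
$$\frac d{dt}(\Phi+\theta\Psi)\le-\frac\varepsilon4(\Phi+\theta\Psi)+e^{-c\Delta}.$$
At all times $\Phi_v\le C$ and $\Psi_v\le\ln R$. Since $1/\varepsilon\le q$, integration gives the Lemma. □

By Cauchy–Schwarz and Lemma 2.1(b),
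$$\|P_vf-f\|_1^2\le\Phi_v\,\langle\max\{r,r_0\}\rangle_v\le2\Phi_v.$$
So $\|df/dt\|_1\le\sqrt{2n\Phi}$, and for $t_0\le t\le T$,
$$\|f_t-f_T\|_1\le C\varepsilon^{-1}ne^{-\varepsilon(t-t_0)/8}+Te^{-c\Delta}.\tag{18}$$
Thus the law of the chain has almost stopped moving. To see that it has stopped near $\pi$, a crude bound suffices. We use Theorem 1.3 of Mizgerd [12]:

*For every $n$-vertex graph of maximum degree at most $\Delta$, and every $q\ge\Delta+2$, the discrete time Glauber dynamics has relaxation time at most $n\Delta^{O(\ln\Delta)}$.*

It follows that $\|f_T-\pi\|_1\le q^{n/2}\exp(-T\Delta^{-C\ln\Delta})$. This is at most $e^{-n}$ for $T=n^2\Delta^{C\ln\Delta}$, and for this $T$ the term $Te^{-c\Delta}$ is negligible. So by (18) there is an integer $t_1\le C\varepsilon^{-1}\ln n$ such that, from every initial colouring,
$$\|f_{t_1}-\pi\|_1\le n^{-3}.\tag{19}$$

It remains to return to discrete time. Let $P=n^{-1}\sum_vP_v$ and $N=nt_1$. The eigenvalues of $P$ are nonnegative. Let $1-\mu/n$ be any of them other than 1. Test (19) against a corresponding eigenfunction, starting from a colouring where its modulus is largest. This gives $e^{-\mu t_1}\le n^{-3}$, and hence $(1-\mu/n)^N\le n^{-3}$.

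The continuous chain makes exactly $N$ steps by time $t_1$ with probability at least $1/(3\sqrt N)\ge n^{-3/2}$. So the law of the discrete chain after $N$ steps is at most $n^{3/2}f_{t_1}$ pointwise. By (19) it is a sum $g'+g''$ of nonnegative measures, with $g'\le n^{3/2}\pi$ and $\|g''\|_1\le n^{-3/2}$. A further $N$ steps shrink the nonconstant part of $g'/\pi$ by a factor $n^{-3}$ in $L^2(\pi)$. Hence after $2N$ steps the $\ell^1$ distance from $\pi$ is at most $3n^{-3/2}\le1/n$.

The worst-case $\ell^1$ distance is submultiplicative, so after $2jN$ steps it is at most $n^{-j}$. Taking $j=\lceil\ln(1/\eta)/\ln n\rceil$ completes the proof of Theorem 1.1.

## 7 Random lifts

We now prove Theorem 1.2, keeping the notation $\varepsilon=(q-\Delta)/q$ but no longer assuming that $\Delta$ is large. Like Mizgerd [12], we choose a bipartite graph jointly with its colouring, and test the imbalance of two colours. We use lifts to control the girth, and a branching process to estimate the variance.

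The spectral gap $\mu(H)$ of the continuous time chain on a graph $H$ is the minimum, over nonconstant $h$, of $\sum_v\mathbf E_\pi(h-P_vh)^2/\mathrm{Var}_\pi(h)$.

**Lemma 7.1** *Under the hypotheses of Theorem 1.2, there is a $\Delta$-regular bipartite graph $H$ with girth at least $g$, at most $\Delta^{2g+40}$ vertices, and $\mu(H)\le12\varepsilon$.*

**Proof:** Erdős and Sachs [7] showed that there is a $\Delta$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(\Delta-1)^i$ vertices. Let $H_0$ be its bipartite double cover, which has $b\le\Delta^g$ vertices. Put $N=bq^{20}$.

A *lift* replaces each vertex of $H_0$ by a fibre of $N$ vertices, and each edge by a perfect matching between the two fibres. Every lift is $\Delta$-regular and bipartite, has girth at least $g$, and has $bN\le\Delta^{2g+40}$ vertices. We may suppose that every lift has gap at least $1/q$, since otherwise we are done.

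Choose a pair $(H,\sigma)$ uniformly, where $H$ is a lift and $\sigma$ is a proper colouring of it. Given $H$, the colouring $\sigma$ is uniform. For $i=1,2$, let $a_{xi}$ count the vertices of colour $i$ in fibre $x$. For each ordered adjacent pair $x,y$, let $e_{xy}$ count the edges from colour 1 in fibre $x$ to colour 2 in fibre $y$.

Given $H$, these counts have means $N/q$ and $N/(q(q-1))$, by symmetry of the colours. Each depends on at most $2N$ vertices and changes by at most 1 when a vertex is recoloured, so its variance is at most $2Nq$. There are at most $bq$ counts. By Chebyshev's inequality, with probability at least $1-128bq^8/N\ge1/2$ they are all within a factor $1\pm1/(8q)$ of their means.

Condition on $\sigma$ and on such values of the counts. By symmetry within colour classes, the edge sets counted by the $e_{xy}$ are independent uniform partial matchings of the given sizes.

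Let $v$ have colour 1 or 2, and let $K_v$ be its component in the subgraph induced by these two colours. We explore $K_v$ from $v$. At each vertex found, we test for a partner along $\Delta-1$ edges of $H_0$, excluding the edge by which the vertex was reached. We stop early if $L=4q^3$ vertices have been found, or if a partner has been found before, which we call a *collision*. Until then, each test gives a collision with probability at most $2qL/N$, and gives a new vertex with probability at least
$$\frac{1-1/(4q)}{q-1}-\frac{4qL}N\ge\frac1q.$$

Let $Z$ be the total size of a branching process with offspring distribution $\mathrm{Bin}(\Delta-1,1/q)$. Then $\mathbf EZ=q/(q-\Delta+1)$ and $\mathbf EZ^2\le q^3$. We can couple so that $|K_v|\ge\min\{Z,L\}$ unless there is a collision. There are at most $qL$ tests, so under our conditioning
$$\mathbf E|K_v|\ge\mathbf EZ-\frac{\mathbf EZ^2}L-\frac{2q^2L^3}N\ge\mathbf EZ-\frac12\ge\frac{\mathbf EZ}2\ge\frac1{3\varepsilon}.$$
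At least $bN/q$ vertices have colour 1 or 2. Removing the conditioning, we see that some lift $H$ satisfies
$$\mathbf E_\pi\sum_K|K|^2\ge\frac{bN}{6q\varepsilon},$$
where $K$ ranges over the components in colours 1 and 2.

On this $H$ let $h=\sum_v\pm(\mathbf 1[\sigma(v)=1]-\mathbf 1[\sigma(v)=2])$, with the sign given by the side of $v$. Each component $K$ contributes $\pm|K|$ to $h$. Given the components, these signs are independent and uniform, because the two colours may be exchanged on any component. So $\mathrm{Var}_\pi(h)=\mathbf E_\pi\sum_K|K|^2$. On the other hand, $\mathbf E_\pi(h-P_vh)^2\le2/q$ for each $v$. Hence $\mu(H)\le12\varepsilon$. □

We finish with an eigenfunction argument of the kind used by Wilson [15]. Let $G$ consist of $m=\lfloor n/|H|\rfloor\ge\sqrt n$ disjoint copies of $H$, padded with isolated vertices. Let $\psi$ be an eigenfunction on $H$ for $\mu=\mu(H)$, scaled so that $\|\psi\|_\infty=\psi(\sigma_0)=1$. Write $\psi_i$ for $\psi$ on the $i$th copy, and start each copy at $\sigma_0$. After $t$ discrete steps,
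$$\mathbf E\psi_i=(1-\mu/n)^t,\qquad\mathbf E[\psi_i\psi_j]=(1-2\mu/n)^t\le\mathbf E\psi_i\,\mathbf E\psi_j\quad(i\ne j).$$
So $\sum_i\psi_i$ has variance at most $m$. If $t\le n\ln n/(200\varepsilon)$, its mean is at least
$$me^{-2\mu t/n}\ge mn^{-1/8}\ge8\sqrt m.$$
Under $\pi$ it has mean 0 and variance at most $m$. By Chebyshev's inequality, the event $\sum_i\psi_i\ge4\sqrt m$ has probability at least $15/16$ for the chain, and at most $1/16$ under $\pi$. This proves Theorem 1.2.
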